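# Set-valued regression and convex uncertainty: The price in measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many measurements it takes to make the uncertainty of set-valued regression convex. This property makes cautious suboptimization a convex problem whenever the least-squares estimate is convex. We consider polynomial models of large degree $d$ and noise of bounded energy. In one variable, the smallest experiment with convex uncertainty has $\exp(\Theta(\sqrt d))$ measurements, although there are only $d+1$ parameters. We then require convexity only on a feasible box, where the uncertainty may not exceed that of one direct measurement, and we allow sampling in a box $R$ times larger. In one variable the cost remains $\exp(\Theta(\sqrt d))$ for every fixed $R$, and a range $R$ of order $\log d$ is necessary and sufficient to make it polynomial. In any fixed dimension $n\ge2$, a range independent of $d$ suffices to make the cost proportional to the number of parameters.

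## I. Introduction

Cautious suboptimization, introduced by Eising and Cortés [1], minimizes the largest function value that is compatible with noisy measurements. This upper bound is the least-squares estimate plus half of a term called the *uncertainty*. To obtain a convex problem, [1] proposes to check that each of the two terms is convex. The first depends on the measured values. The shape of the second depends only on where one measures, and so it can be designed. This leads to our question: how large must an experiment be for its uncertainty to be convex?

*Literature review:* The framework of [1] builds on data informativity [3] and is extended to vector-valued functions in [2]. The test for convex uncertainty in [1] is only sufficient, and for polynomial models with an energy bound on the noise it never applies beyond degree one (Remark II.2).

For such models, the squared uncertainty is a multiple of the Christoffel polynomial of the sample points, which statisticians call the prediction variance. Optimal design controls its *size* [4], [5]. Regarding its *shape*, the closest result is due to Lasserre [6], building on Nesterov [7]: every positive univariate polynomial of degree $2d$ is the Christoffel polynomial of some measure on $\mathbb R$. Convex uncertainty is therefore attainable with arbitrary real weights, but this does not count measurements. Convexity has also been studied recently for the Lebesgue functions of Chebyshev nodes [8], [9]. We are not aware of earlier bounds on the size of experiments with convex uncertainty.

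Our proofs use several classical tools: the reduction of a design to $d+1$ points [10], Boole's identity [11], harmonic measure [12], the discretization of a potential at quantiles [13], and Bernstein–Szegő polynomials [14].

*Statement of contributions:* For univariate polynomials of large degree $d$, we prove that convex uncertainty requires $e^{c\sqrt d}$ measurements, and we construct experiments that achieve it with $e^{C\sqrt d}$. The lower bound extends to all quadratic noise models with bounded condition number. We also quantify the benefit of measuring outside the feasible set, for experiments that are accurate on that set. With a range $R$, the logarithm of the cost is $e^{-\Theta(R)}\sqrt d$, up to an additive $O(\log d)$. Finally, we show that the obstruction is one-dimensional. In $n\ge2$ variables and with a range of order $n$, it suffices to take $O(d^n)$ measurements as $d\to\infty$.

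The following picture guides the proofs. In one variable, the uncertainty carries a ripple of frequency $d$ and relative amplitude $1/d$. Hiding the curvature of this ripple takes a logarithmic slope of order $\sqrt d$. In several variables, the amplitude can be reduced to $d^{-n}$ on a suitable box.

## II. Problem statement

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise, as are the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$.

Let the entries of $b(z)$ be a basis of the polynomials on $\mathbb R^n$ of total degree at most $d\ge1$. An *experiment* is a list of points $z_1,\dots,z_T$, with repetitions allowed, such that $\Phi=[b(z_1)\ \cdots\ b(z_T)]$ has full row rank. One observes $Y=\hat\gamma^\top\Phi+W$, where $[1\ \ W]\,\Pi\,[1\ \ W]^\top\ge0$ and $\Pi_{22}<0$. Let

$$N=\begin{bmatrix}1&Y\\0&-\Phi\end{bmatrix}\Pi\begin{bmatrix}1&Y\\0&-\Phi\end{bmatrix}^\top,\qquad\text{so that}\quad N_{22}=\Phi\Pi_{22}\Phi^\top .$$

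By [1, Thm. III.1, Lemma III.3], the extreme function values compatible with the data are $\phi^\pm=\phi^{\rm lse}\pm\frac12U$. Here $\phi^{\rm lse}$ is the least-squares estimate, and the uncertainty is

$$U(z)=2\sqrt{(N|N_{22})\,K(z)},\qquad K(z):=b(z)^\top(-N_{22})^{-1}b(z).$$

The measured values enter $U$ only through the scalar Schur complement $N|N_{22}$. We therefore say that an experiment has *convex uncertainty* if $\sqrt K$ is convex. Writing $\mathbf p=(p(z_i))_{i=1}^T$, we have

$$K(z)=\max\{p(z)^2 \mid \deg p\le d,\ \mathbf p^\top(-\Pi_{22})\mathbf p\le1\}.\tag{1}$$

Thus $K$ does not depend on the basis, and affine changes of variable are harmless.

**Assumption 1 (Noise model).** Except in Section III, the noise satisfies $WW^\top\le q$ with $q>0$, that is, $\Pi=\operatorname{diag}(q,-I)$.

Some restriction is needed, since a free choice of $\Pi_{22}$ can make $-N_{22}$ any positive definite matrix. Under Assumption 1, $K(z)\le1$ guarantees $U(z)\le2\sqrt q$, the accuracy of one direct measurement at $z$.

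**Remark II.1 (Role of convex uncertainty).** The bound $\phi^+$ is convex for all outcomes with convex $\phi^{\rm lse}$ if and only if $\sqrt K$ is convex. For necessity, take $Y=0$. •

**Remark II.2 (The existing test).** The test in [1, Cor. III.6] asks for convex basis functions and $(\Phi\Phi^\top)^{-1}b(z)\ge0$ for all $z$. If it holds, each function $b(\cdot)^\top(\Phi\Phi^\top)^{-1}b(z_i)$ is convex. These $T$ functions sum to one because the model contains the constants, so each of them is affine. Since they span the model, $d=1$. •

**Problem 1 (The price of convex uncertainty).** Let $\mathcal S=[-1,1]^n$. Determine the following quantities.

(a) (Global convexity) For $n=1$, the least size $T^\star(d)$ of an experiment with $\sqrt K$ convex on $\mathbb R$.

(b) (Convexity on the feasible set) For $R\ge1$, the least size $T_n(d,R)$ of an experiment in $[-R,R]^n$ such that, on $\mathcal S$, the function $\sqrt K$ is convex and $K\le1$.

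Without the convexity requirement, (b) is cheap. For $n=1$, sampling at $2d+1$ Chebyshev points already gives $K\le1$ on $\mathcal S$.

## III. A lower bound in one variable

Our first result shows that an accurate experiment is either very large or has an uncertainty with many inflection points.

**Theorem III.1 (Measurements versus inflections).** *Let $n=1$, $R\ge1$ and $I\le-\Pi_{22}\le\kappa I$. Consider an experiment in $[-R,R]$ with $K\le1$ on $\mathcal S$. Suppose that $\mathcal S$ splits into $m$ intervals, on each of which $\sqrt K$ is convex or concave. Then*

$$m\log T\ge e^{-CR}\sqrt d,$$

*where $C$ depends only on $\kappa$.*

*Proof.* Put $f=\sqrt K$, $u=f'/f$ and $\lambda=1+\int_{\mathcal S}|u|$. We will prove that

$$\lambda(m+\lambda)\ge e^{-CR}d.\tag{2}$$

This suffices. Constant polynomials in (1) give $K\ge1/(\kappa T)$, and $f$ has at most $2m$ monotone pieces on $\mathcal S$. Hence $\lambda\le1+m\log(\kappa T)$, and the theorem follows from (2) and $T\ge2$.

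*Step 1: A normal form.* Gauss quadrature [10], [14] gives distinct $x_0,\dots,x_d\in[-R,R]$ and weights $w_j>0$ with $\sum_ip(z_i)=\sum_jw_jp(x_j)$ whenever $\deg p\le2d$. Let $\omega(z)=\prod_j(z-x_j)$, and let $\ell_j$ be the Lagrange polynomials of these nodes.

In the basis $\ell_j/\sqrt{w_j}$ we have $\Phi\Phi^\top=I$. Thus $P=(-N_{22})^{-1}$ satisfies $\kappa^{-1}I\le P\le I$. Since (2) is unaffected by scaling $K$, we may assume

$$K=\omega^2Q,\qquad Q=e^\top Pe,\qquad e_j(z)=\frac{\alpha_j}{z-x_j},$$

with $\alpha$ a real unit vector. With $\psi=\omega'/\omega$, define

$$G:=K''/\omega^2=(4\psi^2+2\psi')Q+4\psi Q'+Q''.$$

For $y=\operatorname{Im}z>0$, termwise estimation gives

$$|G(z)|\lesssim d^2/y^4.\tag{3}$$

For $|z|\ge2R$, expanding each $1/(z-x_j)$ gives

$$z^4G(z)=2d(2d-1)\,\alpha^\top P\alpha+O(d^2R/|z|).$$

Hence, for $h=C\kappa R$ with $C$ large,

$$|G(ih)|\ge d^2/(\kappa h^4).\tag{4}$$

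*Step 2: The size of $G$ on $\mathcal S$.* Let $F(x)=\sum_j\alpha_j^2/(x_j-x)$. On the real line $Q\le F'$, and so

$$|G|\le g_1\,g_2^2\,g_3\,(1+F^2),$$

where

$$g_1=\frac{|K''/K|}{\lambda^2+u^2},\qquad g_2=\sqrt{\lambda^2+u^2},\qquad g_3=\frac{F'}{1+F^2}.$$

We have $K''/K=2(u'+u^2)+2u^2$, and $u'+u^2=f''/f$ has constant sign on each of the $m$ intervals. On any interval, $u'/(\lambda^2+u^2)$ integrates to at most $\pi/\lambda$ in modulus. Therefore

$$\int_{\mathcal S}g_1\le\frac{2\pi m}{\lambda}+8,\qquad\int_{\mathcal S}g_2\le3\lambda,\qquad\int_{\mathbb R}g_3=\pi(d+1).$$

The last equality holds because $F$ increases between its $d+1$ poles. Boole's identity [11] states that $\{|F|>t\}$ has measure $2/t$, whence $\int_{\mathbb R}\log(1+F^2)=2\pi$.

Now apply Jensen's inequality to each $g_i$. For every probability measure $\nu$ on $\mathcal S$ with density at most $2$, this gives

$$\int\log|G|\,d\nu\le\log\big(Cd\,\lambda(m+\lambda)\big).\tag{5}$$

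*Step 3: Propagation to $ih$.* Let $\Omega$ be the part of the disc $|z-ih|^2<h^2+1$ that lies in the upper half-plane. Its boundary consists of $\mathcal S$ and an arc. Let $\mu$ be the harmonic measure of $\Omega$ at $ih$, and put $\beta=\arctan(1/h)$.

The angle subtended by $\mathcal S$ is a harmonic function. It equals $\pi$ on $\mathcal S$, $\beta$ on the arc, and $2\beta$ at $ih$. Thus

$$\mu(\mathcal S)=\frac{\beta}{\pi-\beta}\ge\frac1{4h}.$$

By comparison with the half-plane, $\mu$ has density at most $1/(\pi h)$ on $\mathcal S$. So (5) applies to $\mu|_{\mathcal S}/\mu(\mathcal S)$.

Parameterize the arc by the angle $\theta$ from the downward vertical, with $\beta\le|\theta|\le\pi$. By comparison with the disc, $\mu\le d\theta/2\pi$ there. Moreover, $y\gtrsim h(|\theta|-\beta)^2$ on the arc. By (3), the integral of $\log^+|h^4G/d^2|$ over the arc is $O(1)$.

Finally, $\log|G(ih)|\le\int\log|G|\,d\mu$. Indeed, $\log|K''|$ is subharmonic, and each $\log|z-x_j|$ is the harmonic extension of its boundary values. (Replace $x_j$ by $x_j-i\varepsilon$ and use monotone convergence.) Together with (4), we obtain

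$$-\log\kappa\le C+\mu(\mathcal S)\log\frac{Ch^4\lambda(m+\lambda)}{d}.$$

Since $1/\mu(\mathcal S)\le4h\lesssim\kappa R$, this proves (2). ∎

No assumption on accuracy or range is needed if the uncertainty is convex throughout the sampled region.

**Corollary III.2 (Convex uncertainty is expensive).** *Let $n=1$ and $I\le-\Pi_{22}\le\kappa I$. If $\sqrt K$ is convex on the convex hull of the sample points, then $T\ge e^{c\sqrt d}$, where $c>0$ depends only on $\kappa$.*

*Proof.* Map the hull to $\mathcal S$. By (1), $K\le1$ at every sample point, and hence on $\mathcal S$ by convexity. Apply Theorem III.1 with $m=R=1$. ∎

## IV. Matching experiments in one variable

We first choose nodes that give the uncertainty a prescribed logarithmic slope. We then choose weights that keep its ripple small. Throughout this section $d$ is sufficiently large.

We repeatedly use the following standard estimate, an elementary case of Levinson's theorem [15].

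**Lemma IV.1 (Bounds across the real axis).** *Let $g$ be analytic on a closed disc with real center $x$ and radius $r$. Suppose $|g(z)|\le M/|\operatorname{Im}z|^p$ there, with $p\in\{1,2\}$. Then $|g|\lesssim M/r^p$ on the concentric disc of radius $r/2$.*

*Proof.* On the boundary circle, $|r^2-(z-x)^2|=2r|\operatorname{Im}z|$. Apply the maximum principle to $(r^2-(z-x)^2)^pg$. ∎

We apply this only to functions that are real on the real axis, so it suffices to check $\operatorname{Im}z>0$.

### A. Placement of the nodes

Fix a parameter $1\le\Lambda\le d^{2/3}$, on which the implied constants do not depend. Let $D_\tau(z)=1-z^2+\tau^2z^2$ and define

$$\sigma(z)=\frac\Lambda\pi\int_{\tau_0}^1\frac{\sqrt{1-z^2}}{D_\tau(z)}\frac{d\tau}{\tau^{3/2}},\qquad v(z)=\Lambda\int_{\tau_0}^1\frac{\tau z}{D_\tau(z)}\frac{d\tau}{\tau^{3/2}}.$$

Here $\tau_0$ is determined by $\Lambda\int_{\tau_0}^1\tau^{-3/2}(1+\tau)^{-1}d\tau=d+1$, so that $\tau_0\asymp(\Lambda/d)^2$.

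The function $1/(\tau z+\sqrt{z^2-1})$ is bounded and analytic off $[-1,1]$, and it behaves like $1/((1+\tau)z)$ at infinity. For $\operatorname{Im}z>0$ it equals $(\tau z-i\sqrt{1-z^2})/D_\tau(z)$. Cauchy's formula thus gives $\int_{-1}^1\sigma=d+1$ and

$$\int_{-1}^1\frac{\sigma(u)}{z-u}\,du=v(z)-i\pi\sigma(z),\qquad\operatorname{Im}z>0.\tag{6}$$

Let $\chi(z)=\pi\int_{-1}^z\sigma$, and define nodes by $\chi(x_j)=(j+\frac12)\pi$ for $j=0,\dots,d$. They are symmetric about the origin. Put

$$\mathcal J=[x_0,x_d],\qquad\omega=\prod_j(z-x_j),\qquad L=\log|\omega/\cos\chi|.$$

For $x\in(-1,1)$, write

$$\delta=1-x^2,\qquad t=\max(\sqrt\delta,\tau_0),\qquad\mathcal D_x=\{|z-x|\le\delta/20\}.$$

On $\mathcal D_x$, both $1-z^2$ and $D_\tau(z)$ differ from their values at $x$ by a relative amount less than $1/9$. Hence $|\sigma(z)-\sigma(x)|\le\sigma(x)/2$, and Cauchy's estimates give $|\sigma^{(i)}(x)|\lesssim\sigma(x)\delta^{-i}$ for $i=1,2$.

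It also follows that $\operatorname{Im}\chi(z)\ge\frac\pi2\sigma(x)y$ for $z\in\mathcal D_x$ with $y=\operatorname{Im}z>0$. So the zeros of $\cos\chi$ in $\mathcal D_x$ are exactly the nodes there, they are simple, and

$$|\tan\chi(z)-i|,\ |\sec\chi(z)|\le\frac1{\operatorname{Im}\chi(z)}\lesssim\frac1{\sigma(x)y}.\tag{7}$$

**Lemma IV.2 (Properties of the nodes).**

1. *On $(-1,1)$, we have $\sigma\asymp d\sqrt\delta/t^2$, $|v|\asymp\Lambda|x|t^{-3/2}$ and $v'\ge\Lambda$.*
2. *On $\mathcal J$, we have $\sigma\delta\gtrsim1$, $\delta\gtrsim d^{-2}$ and $\sigma\lesssim d^2$. Between consecutive nodes, $\sigma$ varies by a bounded factor and the gap has length $\asymp1/\sigma$.*
3. *On $\mathcal J$, we have $L'=v+O(\delta^{-1})$ and $L''=v'+O(\delta^{-2})$. The oscillation of $L$ on $\mathcal J$ is $O(\Lambda+\log d)$.*
4. *If $\rho$ and $\rho'$ are $O(1)$, then for every interval $\mathcal I\subseteq[-1+1/d,1-1/d]$,*
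$$\sum_{x_j\in\mathcal I}\frac{\rho(x_j)}{\chi'(x_j)}=\frac1\pi\int_{\mathcal I}\rho+O(1/d).$$

*Proof.* 1) For $\tau_0\le\tau\le1$ we have $D_\tau(x)\asymp\max(t,\tau)^2$. Integrating in $\tau$ gives the first two estimates. The third follows from $(x/D_\tau)'=(2-D_\tau)/D_\tau^2\ge1$ and $\tau_0\le1/4$.

2) The function $\sqrt\delta\,\sigma$ decreases in $|x|$. For $x\in\mathcal J$, this gives

$$\tfrac12\le\int_{|x|}^1\sigma\le\sqrt\delta\,\sigma(x)\arccos|x|\le\tfrac\pi2\sigma(x)\delta.$$

The next two bounds follow from $\sigma\lesssim d/\sqrt\delta$. Over a gap, $\int|\sigma'/\sigma|\lesssim\int1/\delta\lesssim\int\sigma=1$, which proves the rest.

3) The function $g=\omega'/\omega+\chi'\tan\chi-v$ is analytic on $\mathcal D_x$, since its poles cancel. On the real axis it equals $L'-v$. By (6), for $y>0$,

$$g(z)=\Big(\sum_j\frac1{z-x_j}-\int_{-1}^1\frac{\sigma(u)}{z-u}du\Big)+\chi'(z)(\tan\chi(z)-i).$$

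The counting function of the nodes differs from $\chi/\pi$ by at most $1/2$. Integration by parts therefore bounds the first term by $\pi/(2y)$. The second is $O(1/y)$ by (7). Lemma IV.1 and Cauchy's estimates give the claims on $L'$ and $L''$. For the oscillation, integrate $|L'|\lesssim\Lambda\delta^{-3/4}+\delta^{-1}$.

4) On $\mathcal I$ we have $t=\sqrt\delta$. Hence $1/\sigma\lesssim1/d$ and $|(1/\sigma)'|\lesssim1/(d\sqrt\delta)$. So $\rho/\chi'$ has supremum and total variation $O(1/d)$. Integrate by parts against the counting function as in 3). ∎

By 1), $\mathcal J$ contains $[-0.9,0.9]$. If $x\in\mathcal J$ and $x_j$ is the node whose phase is closest to $\chi(x)$, then 2) gives

$$|\cos\chi(x)|\gtrsim\sigma(x)|x-x_j|.\tag{8}$$

### B. From weights to measurements

Given weights $a_j>0$, define

$$Q(z)=\sum_j\frac{a_j}{(z-x_j)^2},\qquad H=Q\cos^2\chi,\qquad K_0=\omega^2Q,\qquad f=\sqrt{K_0}.$$

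Then $\log f=L+\frac12\log H$. The next result realizes $K_0$, approximately and up to scale, by repeated measurements.

**Lemma IV.3 (Rounding).** *Suppose that $d^{-3}\le a_j\le d$ for all $j$, and that $f''\ge f$ on an interval $\mathcal I\subseteq\mathcal J$. Then there is an experiment supported on the nodes such that $\log T\lesssim\Lambda+\log d$, $K\le1$ on $\mathcal J$, and $\sqrt K$ is convex on $\mathcal I$.*

*Proof.* For all $j$ and all $x\in\mathcal J$, we have $|\cos\chi(x)|\lesssim d^2|x-x_j|$. Together with (8), this shows $d^{-C}\le H\le d^C$ on $\mathcal J$. By Lemma IV.2, we can scale $K_0$ so that $1\le K_0\le B$ on $\mathcal J$, where $\log B\lesssim\Lambda+\log d$.

Measure $w_j=\lceil M/K_0(x_j)\rceil$ times at $x_j$, with $M\ge B$. In terms of the Lagrange polynomials,

$$K=\sum_j\ell_j^2/w_j,\qquad K_0=\sum_jK_0(x_j)\ell_j^2.$$

Hence $0\le K_0-MK\le B^2/M$ on $\mathcal J$, and in particular $K\le1$.

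On $\mathcal I$ we have $2K_0K_0''-K_0'^2=4K_0^2f''/f\ge4$. By Markov's inequality on $\mathcal J$, replacing $K_0$ by $MK$ changes this expression by $O(d^4B^3/M)$. For $M=Cd^4B^3$ it stays positive, so $\sqrt K$ is convex on $\mathcal I$. Finally, $T\le(d+1)(M+1)$. ∎

### C. Global convexity

We can now resolve Problem 1(a). The slope $v$ vanishes at the origin, so we choose weights for which the ripple nearly vanishes there too.

**Theorem IV.4 (The price of global convexity).** *For all sufficiently large $d$,*

$$e^{c\sqrt d}\le T^\star(d)\le e^{C\sqrt d}.$$

*Proof.* The lower bound is Corollary III.2. For the upper bound, take

$$\Lambda=A\sqrt d,\qquad\rho(z)=1+3z^4,\qquad a_j=\rho(x_j)/\chi'(x_j).$$

The constant $A\ge1$ is chosen below, and the implied constants do not depend on it. By Lemma IV.2, these weights lie in $[d^{-3},d]$.

The function $E=Q-(\rho\tan\chi)'$ is analytic on each $\mathcal D_x$, because the principal parts agree. Moreover,

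$$H=\rho\chi'+\tfrac12\rho'\sin2\chi+E\cos^2\chi.\tag{9}$$

By (7), for $z\in\mathcal D_x$ with $y=\operatorname{Im}z>0$,

$$E(z)=Q(z)-i\rho'(z)+O\big(1/(\sigma(x)y^2)\big).\tag{10}$$

*Step 1: A general bound on $E$.* By symmetry, let $x\in\mathcal J$ be nonnegative. Lemma IV.2 gives $a_j\lesssim x_{j+1}-x_j$ for $j<d$, and $a_d\lesssim1-x_d$. Hence

$$\sum_{x_j\ge1-s}a_j\lesssim s\qquad\text{for all }s>0.\tag{11}$$

For $z\in\mathcal D_x$, the nodes with $1-x_j\le4\delta$ contribute $O(\delta/y^2)$ to $Q(z)$. The other nodes satisfy $|z-x_j|\ge(1-x_j)/2$, so they contribute $O(1/\delta)$ by dyadic summation. Thus (10) and $\sigma\delta\gtrsim1$ give $|E(z)|\lesssim\delta/y^2$. By Lemma IV.1 and Cauchy's estimates,

$$|E^{(i)}(x)|\lesssim\delta^{-1-i},\qquad i=0,1,2.\tag{12}$$

*Step 2: Cancellation at the origin.* By (11) and item 4 of Lemma IV.2, the distribution function of the masses $a_j$ is within $O(1/d)$ of that of $\rho(u)\,du/\pi$ on $[-1,1]$. Integration by parts gives

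$$Q(z)=\frac{d}{dz}\Big(\frac1\pi\int_{-1}^1\frac{\rho(u)}{u-z}du\Big)+O\Big(\frac1{dy^2}\Big).$$

For $y>0$, the expression in parentheses equals $i\rho(z)+\Psi(z)$, where

$$\pi\Psi(z)=2z+6z^3+(1+3z^4)\log\frac{1-z}{1+z}=O(z^3).$$

By (10), $|E-\Psi'|\lesssim1/(dy^2)$ on $\mathcal D_0$. Lemma IV.1 then gives $E(x)=O(x^2+1/d)$ for $|x|\le1/40$. Combining this with (12),

$$|E(x)|\lesssim(x^2+1/d)/\delta\qquad\text{on }\mathcal J.\tag{13}$$

*Step 3: Convexity on $\mathcal J$.* Keeping only the term of $Q$ that appears in (8) shows that $H\gtrsim\sigma$. Next, differentiate (9) and use (12), (13), $|\rho'|\lesssim x^2$ and $1/\delta\lesssim\sigma\lesssim d/\sqrt\delta$. This gives

$$|H'/H|\lesssim\delta^{-1},\qquad|H''/H|\lesssim\delta^{-2}+x^2\sigma/\delta.$$

We also have $\delta^{-2}\lesssim1+x^2\sigma/\delta$. Since $f''/f=(\log f)''+((\log f)')^2$, Lemma IV.2 yields

$$f''/f\ge\Lambda+\tfrac12v^2-C\big(1+x^2\sigma/\delta\big).\tag{14}$$

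By item 1 of that lemma, $v^2\asymp A^2(\sqrt\delta/t)\,x^2\sigma/\delta$. If $t=\sqrt\delta$, the factor $\sqrt\delta/t$ equals one. Otherwise $t=\tau_0\asymp A^2/d$, and

$$1\lesssim\sigma\delta\asymp A^2(\sqrt\delta/t)^3.$$

In both cases $v^2\gtrsim A^{4/3}x^2\sigma/\delta$. Fix $A$ large enough that $v^2/2$ dominates the term $Cx^2\sigma/\delta$ in (14). Then $f''\ge f$ on $\mathcal J$ for large $d$.

*Step 4: Conclusion.* Lemma IV.3 gives an experiment with $\log T\lesssim\sqrt d$ and $\sqrt K$ convex on $\mathcal J$. On either side of $\mathcal J$, each $|\ell_j|$ is a product of nonnegative affine functions that are monotone in the same direction, and so it is convex. The Euclidean norm $\sqrt K$ of the functions $|\ell_j|/\sqrt{w_j}$ is then convex there as well. As $\sqrt K$ is smooth, it is convex on $\mathbb R$. ∎

### D. Measuring outside the feasible set

Measurements outside $\mathcal S$ can cancel most of the ripple inside it. The next result shows that the exponential dependence on $R$ in Theorem III.1 is genuine.

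**Theorem IV.5 (The price as a function of the range).** *There is an absolute $d_0$ such that, for all $d\ge d_0$ and $R\ge1$,*

$$e^{-CR}\sqrt d\ \le\ \log T_1(d,R)\ \le\ C\big(e^{-cR}\sqrt d+\log d\big).$$

*Proof.* The lower bound is Theorem III.1. For $R<240$, use the experiment of Theorem IV.4 and map $\mathcal J$ to $\mathcal S$.

For $R\ge240$, let $r\ge4$ be the largest even integer not exceeding $\min(R/48-1,\log_2d)$. Put

$$s=\frac1{4(r+1)},\qquad\zeta=\frac{z-1/2}{s},\qquad\Lambda=Ar\,(1+2^{-r}\sqrt d),$$

where $A$ is a large absolute constant.

Let $u_l$ and $\lambda_l$ be the nodes and weights of the $r$-point Gauss–Legendre rule on $[-1,1]$. Legendre's equation at the origin gives $\sum_lu_l^{-2}=r(r+1)$. Hence the points $\xi_l=\frac12+s/u_l$ lie in $[\frac14,\frac34]$ and outside $\mathcal I_0=[\frac12-s,\frac12+s]$.

Set $a_j=1/\chi'(x_j)$ for $x_j\in\mathcal I_0$, and $a_j=d^{-2}$ otherwise. Then, for each $l$, add $s\lambda_l/(\pi u_l^2)$ to the weight of the first node beyond $\xi_l$, as seen from $1/2$. This node is within $O(1/d)$ of $\xi_l$. All weights lie in $[d^{-3},d]$.

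Let $|\zeta|\le1/2$ and $y=\operatorname{Im}z>0$. This disc lies in $\mathcal D_{1/2}$. By item 4 of Lemma IV.2 and integration by parts, the nodes in $\mathcal I_0$ contribute

$$-\frac{2}{\pi s(1-\zeta^2)}+O\Big(\frac1{dy^2}\Big)$$

to $Q(z)$. The remaining nodes contribute

$$\frac1{\pi s}\sum_l\frac{\lambda_l}{(1-\zeta u_l)^2}+O\Big(\frac1{ds^2}\Big).$$

The rule is exact in degree $2r-1$, and $\int_{-1}^1(1-\zeta u)^{-2}du=2/(1-\zeta^2)$. So the two main terms cancel up to $O(r4^{-r}/s)$.

By (7), the analytic function $E=Q-(\tan\chi)'$ therefore satisfies $|E|\lesssim(4^{-r}+1/d)/y^2$. Put $\varepsilon=r^2(4^{-r}+1/d)\lesssim1$. On the real interval $\mathcal I=\{|\zeta|\le1/8\}$, Lemma IV.1 gives $|E^{(i)}|\lesssim\varepsilon r^i$ for $i\le2$.

On $\mathcal I$, the function $H=\chi'+E\cos^2\chi$ thus satisfies

$$H\asymp d,\qquad H'=O(d),\qquad H''=O(d+\varepsilon d^2).$$

Since $v\asymp\Lambda$ there, $f''/f\ge c\Lambda^2-C(1+\varepsilon d)\ge1$ for $A$ large.

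Apply Lemma IV.3 and map $\mathcal I$ to $\mathcal S$. The sample points then have modulus at most $12/s\le R$. Moreover, $\log T\lesssim\Lambda+\log d\lesssim e^{-cR}\sqrt d+\log d$. ∎

In particular, $T_1(d,R)=\exp(\Theta(\sqrt d))$ for every fixed $R$. A number of measurements polynomial in $d$ requires $R\ge c\log d$ for large $d$, and $R\ge C\log d$ suffices.

## V. Several variables

One might expect additional variables to make convexity harder to obtain. Given enough room to measure, the opposite is true.

**Theorem V.1 (Convexity at a constant-factor price).** *There is an absolute constant $R_0$ with the following property. For every $n\ge2$ there are $C_n$ and $d_n$ such that, for all $R\ge R_0n$ and $d\ge d_n$,*

$$\binom{n+d}{n}\le T_n(d,R)\le C_n\binom{n+d}{n}.$$

*The upper bound is attained with $\log K$ convex on $\mathcal S$.*

*Proof.* The lower bound is the rank condition on $\Phi$. For the upper bound, we construct a continuous design and then discretize it. Limits are taken as $d\to\infty$, with $n$ and the parameter $\epsilon$ below fixed.

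*Step 1: A product design.* Let $0<\epsilon\le1/2$ and $\alpha=1-\epsilon$. For $x=\cos\theta$ and $\zeta=e^{i\theta}$, put

$$w(x)=|1+\alpha\zeta^2|^2=\epsilon^2+4\alpha x^2.$$

Let $\mu$ be the image on $[-1,1]$ of the measure $d\theta/(2\pi w)$ on $[0,2\pi)$. Its orthonormal polynomials are the Bernstein–Szegő polynomials [14, §2.6]:

$$p_0=\sqrt{1-\alpha^2},\qquad p_1=\sqrt{2(1+\alpha)}\,x,\qquad p_j=\sqrt2\operatorname{Re}\big(\zeta^j+\alpha\zeta^{j-2}\big)\quad(j\ge2).$$

For $j\ge2$, we have $p_j^2=w\,(1+\operatorname{Re}(\beta\zeta^{2j}))$, where $\beta=(1+\alpha\bar\zeta^2)/(1+\alpha\zeta^2)$ has modulus one. Hence

$$g(t,x):=\sum_{j\ge0}\frac{p_j^2}{w}t^j=\frac{p_0^2+tp_1^2}{w}+t^2\Big(\frac1{1-t}+\frac{\beta\zeta^4/2}{1-t\zeta^2}+\frac{\bar\beta\bar\zeta^4/2}{1-t\bar\zeta^2}\Big).$$

Writing $[t^d]$ for a Taylor coefficient, the Christoffel polynomial of $\mu^{\otimes n}$ is

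$$K_0(x)=\sum_{j_1+\dots+j_n\le d}\ \prod_ip_{j_i}(x_i)^2=\prod_iw(x_i)\cdot[t^d]\,\frac{\prod_ig(t,x_i)}{1-t}.$$

*Step 2: Convexity on a small box.* Let $\mathcal B$ be the box given by $|x_i-\frac{i\epsilon}{5n}|\le\frac{\epsilon}{20n}$ for $i=1,\dots,n$. On $\mathcal B$ we have $0<x_1<\dots<x_n\le\epsilon/4$, and

$$(\log w)''(x_i)=\frac{8\alpha(\epsilon^2-4\alpha x_i^2)}{w(x_i)^2}\ge\epsilon^{-2}.$$

The numbers $1,\zeta_1^{\pm2},\dots,\zeta_n^{\pm2}$ are distinct on $\mathcal B$. So $\prod_ig(t,x_i)/(1-t)$ has a pole of order $n+1$ at $t=1$, and its other poles are at most simple. For $d\ge n$, partial fractions give $K_0=\frac{d^n}{n!}H\prod_iw(x_i)$, where

$$H=1+\sum_{l=1}^nc_l(x)d^{-l}+\frac{n!}{d^n}\sum_i\operatorname{Re}\big(A_i(x)\zeta_i^{2d}\big),\qquad A_i=\frac{\beta_i}{1-\bar\zeta_i^2}\prod_{l\ne i}g(\bar\zeta_i^2,x_l).$$

The functions $c_l$ and $A_i$ are smooth on $\mathcal B$ and independent of $d$. As $n\ge2$, it follows that $H\to1$ and $\nabla H\to0$ uniformly on $\mathcal B$. For $n\ge3$, also $\nabla^2H\to0$.

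For $n=2$, we have $\|\nabla^2H\|\le C\max_i|A_i|+o(1)$. In this case $p_0^2/w\le2/\epsilon$, $p_1^2/w\le1$, $|1-\zeta_i^2|\ge1$, and

$$|1-\bar\zeta_1^2\zeta_2^{\pm2}|=2|\sin(\theta_1\mp\theta_2)|\gtrsim\epsilon.$$

So $|A_i|\le C/\epsilon$. In all cases,

$$\nabla^2\log K_0\ge\big(\epsilon^{-2}-C\epsilon^{-1}-o(1)\big)I\qquad\text{on }\mathcal B.$$

Fix $\epsilon$ to be a small absolute constant. Then $\nabla^2\log K_0\ge I$ on $\mathcal B$ for large $d$.

*Step 3: Discretization.* Let $B(\xi)=(\xi-\alpha)/(1-\alpha\xi)$, which maps the unit circle to itself. Take the $2M$ solutions $\zeta$ of $\zeta^2=B(\xi)$, as $\xi$ ranges over the $M$-th roots of unity.

The average of an odd power of $\zeta$ over these solutions is zero. The average of $\zeta^{2j}$ is the sum of the Taylor coefficients of $B^j$ whose index is a multiple of $M$. By Cauchy's estimates on a circle of radius $\varrho\in(1,1/\alpha)$, this average is $(-\alpha)^j+O(C^j\varrho^{-M})$. The corresponding moments of the probability measure $(1-\alpha^2)\,d\theta/(2\pi w)$ are $0$ and $(-\alpha)^j$.

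Choose $M=\lceil C_n'd\rceil$ with $C_n'$ large. The $2M$ points $\operatorname{Re}\zeta$ then reproduce the Chebyshev moments of $(1-\alpha^2)\mu$, up to order $2d$, with error at most $e^{-d}$.

Sample on the $n$-fold product of this list, so that $T=(2M)^n$. Each $p_ip_j$ has $O(1)$ nonzero Chebyshev coefficients, all of size $O(1)$. In the orthonormal product basis, therefore,

$$\Phi\Phi^\top=(1-\alpha^2)^n\,T\,(I+\Delta),$$

where $\|\Delta\|$ is exponentially small in $d$. On $\mathcal B$, the basis functions and their first two derivatives grow at most polynomially in $d$. Consequently, $(1-\alpha^2)^nTK-K_0\to0$ in $C^2(\mathcal B)$.

By Step 2, $K_0$ is of exact order $d^n$ on $\mathcal B$, and its first two derivatives are of order at most $d^n$. Hence $\log K$ is convex on $\mathcal B$ for large $d$, and so is $\sqrt K$. For $C_n'$ large, also $K\le1$ on $\mathcal B$. Mapping $\mathcal B$ to $\mathcal S$ sends the sample points into $[-40n/\epsilon,40n/\epsilon]^n$. ∎

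## VI. Examples

Two exact computations show the effect in low degree.

The simulations in [1] use the basis $1,z_1,z_2,z^\top z$ and the offsets $(0,0)$, $(1,0)$, $(0,1)$, $(-1,-1)$. Along the line $z=(x,0)$,

$$K=\tfrac1{16}\big[(4-x-3x^2)^2+(3x+x^2)^2+2(x^2-x)^2\big].$$

The second derivative of $\sqrt K$ at $x=0$ equals $-13/16$. The uncertainty of that experiment is thus not convex.

Next, let $n=1$ and $d=2$. Measure once at each of $\pm1$ and $w$ times at $0$. Then

$$K(z)=\tfrac1w+\big(\tfrac12-\tfrac2w\big)z^2+\big(\tfrac12+\tfrac1w\big)z^4,$$

and $\sqrt K$ is convex exactly when $w\ge4$. Convexity is obtained by making the center much better known than the ends. By Theorem IV.4, the total cost of this imbalance grows like $\exp(\Theta(\sqrt d))$.

## VII. Conclusions

We have studied the cost of convex uncertainty for polynomial models with noise of bounded energy. In one variable, it takes $\exp(\Theta(\sqrt d))$ measurements. For accurate experiments, restricting convexity to the feasible interval makes the cost polynomial only when the sampling range grows like $\log d$. In two or more variables, a range independent of the degree reduces the cost to a constant multiple of the number of parameters.

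Several questions remain open. We have not determined the constant in the exponent. For $n\ge2$, we have not treated global convexity or ranges close to one. Finally, our results concern the uncertainty itself. A strongly convex least-squares estimate can make $\phi^+$ convex for particular data even when $U$ is not, and it would be useful to know the smallest signal-to-noise ratio at which this can be guaranteed.
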